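# A Sharp Lower Bound on the Period of Vibrational Control in Rings of Two-Oscillator Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control of oscillator networks is usually designed in the limit of high frequency. We show that some networks can be stabilized only by inputs with a long period. We consider Kuramoto networks whose clusters are $m$ pairs of oscillators, near a phase-locked state at which the linearized interactions between pairs form a ring with negative sign product. The intra-cluster connections receive periodic zero-mean vibrations of arbitrary amplitude and waveform. For bounded weighted degrees and every period, we determine the least attainable transverse growth rate up to an error $O(\log\log m/\log m)$. This yields explicit networks of $n$ oscillators in which the shortest period that stabilizes a locked cluster state is $(24+o(1))\log n$. We also give a network of eight oscillators whose entire cluster synchronization manifold can be stabilized by a vibration, but by none with a sufficiently short period.

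## I. Introduction

In cluster synchronization, the oscillators of a network split into groups that each share a phase. Qin, Bassett, and Pasqualetti [1] showed that an unstable pattern of this kind can be stabilized by periodic zero-mean vibrations of the connections inside the clusters. They proposed this effect as a mechanism for deep brain stimulation, since both rely on high-frequency signals.

Their stability theorem applies once the period is short enough. It leaves open whether anything is lost by making the period short. In this paper, we show that stabilizability itself can be lost, and that no choice of amplitude or waveform repairs the loss. We work with clusters of two oscillators. These are uniformly weighted complete graphs, the case in which the robustness index of [1] cannot be improved [1, Lemma 2].

**Related work.** Meerkov [4] showed that a nonderogatory linear system is vibrationally stabilizable exactly when its trace is negative. There, high frequencies always suffice. The network results in [1]–[3] are sufficient conditions obtained by averaging, and [2] asks which levels of robustness can be realized. High frequency is known not to be always necessary [5], and synchronization under a prescribed modulation of the couplings can depend on its rate [6], [7]. We know of no earlier lower bound on the period for the model of [1] that covers all amplitudes and waveforms.

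Several known ideas enter our proofs. Zero-mean diagonal modulation cannot lower the growth rate of a cooperative system [8], [9, Th. II.9]. A cycle with negative sign product has a cooperative second exterior power, up to signs [10]. We also use noncolliding paths [11], totally positive differential systems [12], and a determinant factorization related to loop erasure [13]. Balancing two growth rates by occasionally turning the dominant direction is an idea from smooth ergodic theory [14]. The new element is the dependence of the optimal rate on the period and the network size.

**Paper contribution.** First, for rings of pairs with negative sign product, we find the best transverse rate at a locked state for every period, with a uniform error bound (Theorem 1). Second, we construct bounded-degree networks in which the shortest period that stabilizes a locked state grows logarithmically, and we find the exact constant (Theorem 2). Third, we show that short periods can fail, while long ones succeed, for stability of the whole manifold, which is the notion used in [1] (Theorem 3).

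**Notation.** We write $e_k$ for the $k$th coordinate vector, $\|X\|$ for the spectral norm, and $\rho(X)$ for the spectral radius. Also, $\|X\|_\infty$ is the largest absolute row sum, and $|X|_1=\sum_{j,k}|X_{jk}|$. The principal submatrix on an index set $\mathcal U$ is $X_{\mathcal U}$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## II. Problem Formulation and Preliminary

### A. Problem formulation

Consider $n=2m$ oscillators with weights $a_{ij}=a_{ji}\ge0$ and dynamics

$$
\dot\theta_i=\omega_i+\sum_{j=1}^n\big(a_{ij}+u_{ij}(t)\big)\sin(\theta_j-\theta_i). \tag{1}
$$

The clusters are the pairs $\{k,\bar k\}$, where $k=1,\dots,m$ and $\bar k=k+m$. Their internal weights are $a_k:=a_{k\bar k}>0$. The cluster synchronization manifold is
$$\mathcal M=\{\theta:\theta_k=\theta_{\bar k}\text{ for all }k\}.$$
For pairs, the invariance assumption of [1] takes the following form.

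**Assumption 1** (*Invariance*). For all $k\ne\ell$, we have $\omega_k=\omega_{\bar k}$, $a_{k\ell}=a_{\bar k\bar\ell}=:s_{k\ell}$, and $a_{k\bar\ell}=a_{\bar k\ell}=:r_{k\ell}$.

**Definition 1** (*Vibration*). A *vibration of period $T$* is a piecewise continuous, $T$-periodic, zero-mean input in which only the entries $u_{k\bar k}$ and $u_{\bar kk}$ may be nonzero.

The sinusoids of [1] are vibrations of period $2\pi\varepsilon$. Vibrations do not affect the motion on $\mathcal M$, where the cluster phases obey

$$
\dot\phi_k=\omega_k+\sum_{\ell\neq k}(s_{k\ell}+r_{k\ell})\sin(\phi_\ell-\phi_k). \tag{2}
$$

**Definition 2** (*Locked state*). A point $\phi$ is a *locked state* if the right side of (2) is the same for all $k$. It is *internally stable* if
$$\sum_{k<\ell}(s_{k\ell}+r_{k\ell})\cos(\phi_\ell-\phi_k)(\eta_k-\eta_\ell)^2>0$$
for every nonconstant $\eta\in\mathbb R^m$.

### B. Preliminary

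Let $x_k=\theta_k-\theta_{\bar k}$. Linearizing (1) along a solution of (2) gives

$$
\dot x=\big(N(\phi)+D(t)\big)x, \tag{3}
$$

where $D=-\operatorname{diag}(u_{k\bar k}+u_{\bar kk})$ and, for $k\ne\ell$,

$$
N_{k\ell}=(s_{k\ell}-r_{k\ell})\cos(\phi_\ell-\phi_k),\qquad
N_{kk}=-2a_k-\sum_{\ell\ne k}(s_{k\ell}+r_{k\ell})\cos(\phi_\ell-\phi_k).
$$

At a locked state, $N$ is a constant symmetric matrix. Let $\lambda_1\ge\dots\ge\lambda_m$ be its eigenvalues. For a vibration of period $T$, let $\Phi$ be the transition matrix of (3) over $[0,T]$. Define

$$
\mu(u)=\frac1T\log\rho(\Phi),\qquad \Lambda(T)=\inf\{\mu(u):u\text{ is a vibration of period }T\}.
$$

Thus $\lambda_1$ is the uncontrolled growth rate, and $\Lambda(T)$ is the best rate at period $T$.

**Lemma 1** (*Rates and stability*). (i) If a vibration makes $\mathcal M$ exponentially stable, then $\mu(u)<0$ at every locked state. (ii) An internally stable locked state is locally exponentially stable for (1), modulo a common rotation, if and only if $\mu(u)<0$.

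The proof is in Appendix A. We study locked states with the following structure.

**Assumption 2** (*Twisted ring*). We have $m\ge3$. For $k\neq\ell$, the entry $N_{k\ell}$ is nonzero exactly when $k-\ell\equiv\pm1\pmod m$. Moreover, $N_{12}N_{23}\cdots N_{m1}<0$.

If this product is positive instead, changing the signs of some coordinates makes (3) cooperative, and $\Lambda(T)=\lambda_1$ for all $T$ [8], [9]. The twisted ring is therefore the only ring on which vibrations can help. Sign changes leave $D$ unchanged and bring a twisted ring to the *standard form* $N_{k+1,k}>0$ for $k<m$, with $N_{1m}<0$.

## III. Rate versus Period: General Results

Define

$$
F(T)=\frac{\lambda_1}{2}+\frac12\min\Big\{\lambda_1,\ \frac1T\log\sum_{i=2}^m e^{T\lambda_i}\Big\}.
$$

This function is nonincreasing. It equals $\lambda_1$ for small $T$ and tends to $(\lambda_1+\lambda_2)/2$ as $T\to\infty$.

**Theorem 1** (*Best rate at each period*). There is an absolute constant $C$ such that, under Assumptions 1 and 2, every $T>0$ satisfies

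$$
|\Lambda(T)-F(T)|\le C\,\|N\|\,\frac{\log H}{H},\qquad H=2+\|N\|T+\log m .
$$

The proof is in Appendices B and C. Since $F(T)=\lambda_1$ whenever $T(\lambda_1-\lambda_m)\le\log(m-1)$, we obtain the following consequence.

**Corollary 1** (*Short periods gain almost nothing*). Under Assumptions 1 and 2 with $m\ge16$, every vibration of period $T\le\log(m-1)/(\lambda_1-\lambda_m)$ satisfies

$$
\mu(u)\ge\lambda_1-C\,\|N\|\,\frac{\log\log m}{\log m}.
$$

By Lemma 1(i), such vibrations cannot stabilize $\mathcal M$ when the right side is nonnegative.

**Remark 1** (*Origin of the logarithm*). To cancel an unstable mode, the input must carry a copy of it around the ring, so that it returns with the opposite sign. Part of this copy can stop at any site, wait one period, and continue. The input has zero mean, so it cannot alter the weight of such a pause. The pauses at the different sites add up, which produces the sum in $F(T)$. When the individual terms decay exponentially in $T$, a period of order $\log m$ is needed to overcome their number.

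**Remark 2** (*Scope*). Theorem 1 constrains the repetition period. The inputs that approach the bound consist of a brief, intense burst followed by a long rest. Like the inputs of [1], they may make a connection weight temporarily negative.

## IV. Configuring Vibrations with a Long Period

### A. Configuring a burst

Call $I+\gamma e_ke_\ell^\top$, with $k\neq\ell$, an *admissible shear of size $|\gamma|$* if $N_{k\ell}\ne0$ and $\gamma N_{k\ell}\ge0$.

**Lemma 2** (*Realizing shears*). If $g$ is a finite product of admissible shears, then $ge^{TN}$ is a limit of matrices $\Phi$ produced by vibrations of period $T$.

**Lemma 3** (*Turning a mode*). Let Assumption 2 hold, let $v$ be a unit vector, and put $\gamma=4\|v\|_1^2$. There is a product $g$ of $m$ admissible shears, each of size at most $\gamma$, such that $v^\top gv=0$ and $|g_{jk}|\le\gamma^2$ for all $j,k$.

Both lemmas are proved in Appendix A. The controller applies $g$ once per period, with $v$ the dominant eigenvector of $N$.

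### B. Two examples

For the first example, let $m\ge10$ and index the clusters modulo $m$. Take $a_k=1/32$ for all $k$, with the following inter-cluster weights:

- $s_{k,k+1}=2$ for $k=-2,-1,0,1$;
- $r_{k,k+1}=1$ for $k=\lfloor m/2\rfloor$;
- $s_{k,k+1}=1$ for all remaining $k$;
- $s_{-1,1}=r_{-1,1}=28/75$.

All other weights are zero. Let $\phi_{\pm1}=\pm\pi/3$ and $\phi_k=0$ otherwise. Choose the natural frequencies so that the right side of (2) vanishes at $\phi$. The network is a Möbius ladder with four extra edges. Its degrees, weights, and frequencies are bounded independently of $n$.

**Theorem 2** (*Shortest stabilizing period*). This locked state is internally stable, and $\lambda_1\to1/48$ as $n\to\infty$. For each fixed $\tau>0$,

$$
\Lambda(\tau\log n)\to\min\Big\{\frac1{48},\ \frac1{2\tau}-\frac1{48}\Big\}.
$$

The infimum of the periods of vibrations that make this state locally exponentially stable, modulo rotation, is $(24+o(1))\log n$.

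The proof is in Appendix D. Periods up to $12\log n$ give asymptotically no improvement at all. Much longer periods reverse the sign of the growth rate.

For the second example, take $m=4$, all $\omega_i=0$, and

$$
s_{12}=s_{23}=s_{34}=r_{41}=1,\qquad a_1=a_2=1.49,\qquad a_3=a_4=1.99,
$$

with no other connections.

**Theorem 3** (*The whole manifold*). In this network of eight oscillators, some vibration makes $\mathcal M$ exponentially stable. There is $T_0>0$ such that no vibration of period at most $T_0$ does so.

The proof is in Appendix E.

## V. Conclusions

For twisted rings of pairs, we have determined how the best transverse rate at a locked state depends on the period of the vibrations. In the examples, no sharpening of the high-frequency conditions of [1] can certify stability, although stabilizing vibrations exist. The corresponding trade-off remains open for other interaction graphs and under a bound on the amplitude.

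## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* An exponential bound on the nonlinear flow passes to its derivative at each fixed time. This proves (i) and the necessity in (ii). In the coordinates given by $x$ and the cluster means, the linearization is block triangular. One diagonal block is (3). The other is the linearization of (2), which is exponentially stable modulo rotation at an internally stable state. Stability by linearization for periodic systems gives the sufficiency. ∎

*Lemma 2.* Let $G$ be diagonal with $G_{\ell\ell}=R$, $G_{kk}=1/R$, and all other diagonal entries equal to $1$. Put $\delta=\gamma/(R^2N_{k\ell})\ge0$. Apply $D=\varepsilon^{-1}\log G$ for time $\varepsilon$, then $D=0$ for time $\delta$, and then $D=-\varepsilon^{-1}\log G$ for time $\varepsilon$.

This input has zero integral. As $\varepsilon\to0$, its transition matrix tends to $\exp(\delta G^{-1}NG)$. Since $\delta G^{-1}NG=\gamma e_ke_\ell^\top+O(1/R)$, this tends to the shear as $R\to\infty$, and the duration tends to zero. Concatenate these inputs, and precede them by $D=0$ for the rest of the period. ∎

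*Lemma 3.* Rotate the labels and change signs so that $N$ is in standard form and $v_1=\max_k|v_k|$. Put $\sigma=\|v\|_1$. Then $\sigma v_1\ge1$, so $\gamma v_1\ge4\sigma$. For $\eta\in[0,1]$, define

$$
g_\eta=(I-\eta\gamma e_1e_m^\top)(I+\eta e_me_{m-1}^\top)\cdots(I+\eta e_3e_2^\top)(I+\eta\gamma e_2e_1^\top).
$$

Its entries have modulus at most $\gamma^2$. When $\eta=1$, the rightmost $m-1$ factors map $v$ to a vector $y$ with $y_1=v_1$ and

$$
y_k=\gamma v_1+v_2+\dots+v_k\in\big[\tfrac34\gamma v_1,\tfrac54\gamma v_1\big],\qquad k\ge2 .
$$

Hence $v^\top g_1v=v^\top y-\gamma v_1y_m\le\frac54\sigma\gamma v_1-\frac34(\gamma v_1)^2<0$. Since $v^\top g_0v=1$, some $\eta$ gives $v^\top g_\eta v=0$. ∎

### B. Path expansions

In this subsection, $N$ is a twisted ring in standard form with **nonnegative diagonal**. Fix a vibration of period $T$. Let $\psi_k$ be the periodic zero-mean primitive of $D_{kk}$. The substitution $x_k=e^{\psi_k}\xi_k$ gives

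$$
\dot\xi=\tilde N(t)\xi,\qquad \tilde N_{k\ell}(t)=N_{k\ell}\,e^{\psi_\ell(t)-\psi_k(t)}. \tag{4}
$$

This changes $\Phi$ only by a similarity. In the path arguments, $\Phi$ refers to (4), and $\rho=\rho(\Phi)$.

A *path* is a piecewise constant function $k(t)$ with finitely many jumps, each between adjacent sites of the ring. Its weight is $\exp\int N_{k(t)k(t)}\,dt$, multiplied by $|\tilde N_{k\ell}(t)|$ for each jump $\ell\to k$ at time $t$. The weight of a set of paths is obtained by summing over site sequences and integrating over jump times. A path is *negative* if it crosses the edge $\{m,1\}$ an odd number of times, and *positive* otherwise.

Iterating the variation of constants formula shows that $(\Phi^p)_{k\ell}$ is the weight of the positive paths from $\ell$ to $k$ on $[0,pT]$, minus that of the negative ones.

An *arc* is a set of at most $m-1$ consecutive sites. For an arc $\mathcal U$, let $\Phi_{[\mathcal U]}$ be the transition matrix over $[0,T]$ generated by the entrywise absolute value of $\tilde N(t)_{\mathcal U}$. Its powers give the weights of paths confined to $\mathcal U$. Closed paths in an arc are positive.

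We use four facts.

**(P1) Two paths.** *Consider pairs of paths on $[0,pT]$ that never occupy the same site and that return to their initial set of two sites. Weight each pair by the product of its weights. The total weight, summed over the initial sets, is at most $m^2\rho^{2p}$.*

Indeed, let (4) act on the second exterior power, with basis $e_k\wedge e_\ell$, $k<\ell$. The generator has diagonal entries $N_{kk}+N_{\ell\ell}$. Its other entries move one index to a vacant adjacent site. A move across $\{m,1\}$ reverses the order of the two indices, which cancels the sign of $N_{1m}$. Every move therefore carries the corresponding entry of $|\tilde N|$. The total weight is $\operatorname{tr}(\wedge^2\Phi)^p\le m^2\rho^{2p}$.

**(P2) Cutting.** *Suppose each path in a set $\mathcal P$ can be cut into $j$ consecutive pieces whose extensions to the full time interval, by waiting at their endpoints, lie in $\mathcal P_1,\dots,\mathcal P_j$. Then the weight of $\mathcal P$ is at most the product of the weights of the $\mathcal P_i$.*

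The extended pieces retain the original jumps and jump times, so they determine the path. Waiting does not reduce weights because $N_{kk}\ge0$.

**(P3) Comparison with zero input.** *For every arc $\mathcal U$, site $k\in\mathcal U$, and integer $p\ge0$,*

$$
\operatorname{tr}\Phi_{[\mathcal U]}^p\ge\operatorname{tr}e^{pTN_{\mathcal U}},\qquad
(\Phi_{[\mathcal U]}^{p+1})_{kk}\ge(e^{pTN_{\mathcal U}})_{kk},\qquad
\rho^2\ge e^{T(\lambda_1+\lambda_2)} .
$$

Translate a path, or a pair of paths, from $[0,pT]$ to $[t,t+pT]$. Its weight is its weight under zero input, times the exponential of a zero-mean periodic function of $t$. By Jensen's inequality, its average weight over $t\in[0,T]$ is at least its weight under zero input.

Traces of transition matrices over $[t,t+pT]$ do not depend on $t$, which gives the first inequality. Extending the paths to $[0,(p+1)T]$ by waiting gives the second. For pairs, we obtain
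$$m^2\rho^{2p}\ge\operatorname{tr}(\wedge^2e^{pTN})\ge e^{pT(\lambda_1+\lambda_2)}.$$
Letting $p\to\infty$ gives the third.

**(P4) Crossing an arc.** *Let $\mathcal U$ be an arc with distinct endpoints $j_1,j_2$, and let $b_p=(\Phi_{[\mathcal U]}^p)_{j_2j_1}$. As formal power series,*

$$
\sum_{p\ge0}b_pz^p=\exp\big(z\operatorname{tr}\Phi_{[\mathcal U]}\big)\,Q(z),
$$

*where $Q$ has nonnegative coefficients.*

Write $B=\Phi_{[\mathcal U]}$ and order the sites from $j_1$ to $j_2$. The generator of $B$ is tridiagonal and nonnegative. On any exterior power, its moves preserve the order of the indices. Hence all minors of $B$ are nonnegative, as in [12].

Expand $\det(I-zB-te_{j_1}e_{j_2}^\top)$ in principal minors and take the coefficient of $t$. This gives

$$
\det(I-zB)\,\big[(I-zB)^{-1}\big]_{j_2j_1}
=\sum_{\{j_1,j_2\}\subseteq K\subseteq\mathcal U}z^{|K|-1}\det B_{K\setminus\{j_1\},\,K\setminus\{j_2\}} .
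$$

The right side has nonnegative coefficients. Finally, $\det(I-zB)^{-1}=\exp\sum_{i\ge1}z^i\operatorname{tr}(B^i)/i$, and every trace is nonnegative. Factoring out the term $i=1$ proves (P4).

### C. Proof of Theorem 1

Rescale time so that $\|N\|=1$, and put

$$
A=e^{T\lambda_1},\qquad Z=\sum_{i\ge2}e^{T\lambda_i}.
$$

Then $e^{2TF(T)}=A\min\{A,Z\}$. We will show that, when $T$ exceeds an absolute constant and $m\le e^{8T}$,

$$
\frac{A\min\{A,Z\}}{CT^2}\le e^{2T\Lambda(T)}\le CT^{12}A\min\{A,Z\}. \tag{5}
$$

This implies the theorem. Both $F$ and $\Lambda$ lie in $[-1,1]$, where Liouville's formula gives $\Lambda\ge-1$. We may therefore assume that $H$ is large. If $T\ge\frac18\log m$, then $T$ is comparable to $H$ and (5) applies. Otherwise, choose an integer multiple $T'$ of $T$ in $[\frac18\log m,\frac14\log m]$. It is comparable to $H$, and

$$
F(T)=F(T')=\lambda_1,\qquad \Lambda(T')\le\Lambda(T)\le\lambda_1 .
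$$

So (5) at $T'$ suffices.

#### Upper bound in (5)

If $Z\ge A/e$, use zero input. Otherwise $\lambda_1-\lambda_2\ge1/T$. Let $v$ be a unit eigenvector for $\lambda_1$, and write

$$
e^{TN}=Avv^\top+E,\qquad E\succeq0,\qquad \operatorname{tr}E=Z .
$$

Let $W=\lceil50T^2\rceil$, and let $j,k$ be at distance greater than $W$ on the ring. The matrix $K=(N+I)/(\lambda_1+1)$ satisfies $(K^W)_{jk}=0$. Its eigenvalues other than $1$ lie in $[0,1-1/(2T)]$. Therefore

$$
|v_jv_k|\le\|K^W-vv^\top\|\le e^{-25T},\qquad
|(e^{TN})_{jk}|\le\sum_{i>W}\frac{T^i}{i!}\le e^{-25T}.
$$

It follows that $|E_{jk}|\le2e^{-24T}$. There are at most $e^{16T}$ such pairs, and $Z\ge e^{-T}$. For the remaining pairs, use $|X_{jk}|\le(X_{jj}+X_{kk})/2$, which holds for $X\succeq0$. We obtain

$$
\|v\|_1^2=|vv^\top|_1\le2W+2,\qquad |E|_1\le(2W+2)Z .
$$

Take $g$ from Lemma 3. Its entries have modulus at most $CT^4$. Write $ge^{TN}=P_1+P_2$, with $P_1=Agvv^\top$ and $P_2=gE$. Then

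$$
P_1^2=0,\qquad \|P_1\|_\infty\le CT^6A,\qquad \|P_2\|_\infty\le CT^6Z .
$$

Since $Z<A$,

$$
\rho(ge^{TN})^2\le\|P_1P_2+P_2P_1+P_2^2\|_\infty\le CT^{12}AZ. \tag{6}
$$

Lemma 2 and continuity of the spectral radius give the upper bound.

#### Lower bound in (5)

Fix a vibration and replace $N$ by $N+I$. This multiplies $\rho$, $A$, and $Z$ by $e^T$, so the claim is unchanged. Now $0\preceq N\preceq2I$, and Appendix B applies.

By (P3), $\rho^2\ge Ae^{T\lambda_2}$. The claim is therefore immediate unless

$$
\lambda_1-\lambda_2>2/T,\qquad Z>T^2e^{T\lambda_2},\qquad \rho<A/e^3. \tag{7}
$$

Assume (7). In particular, $m>T^2$ and $\rho\le e^{2T}$.

*Step 1: Divide the ring.* Let $L=\lceil T\rceil$. Restrict a dominant unit eigenvector to each of the $m$ arcs with $L$ sites. The squared norms of these restrictions sum to $L$. Their quadratic forms sum to at least $(L-1)\lambda_1$, because each edge is counted $L-1$ times and each nonnegative diagonal term $L$ times. Some such arc $\mathcal I$ therefore has

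$$
\lambda_0:=\lambda_{\max}(N_{\mathcal I})\ge\lambda_1-2/T>\lambda_2 .
$$

Put $A_0=e^{T\lambda_0}$. Then $A_0\ge1$ and $A_0\ge A/e^2>e\rho$.

Choose $h\in\mathcal I$ at which a dominant unit eigenvector of $N_{\mathcal I}$ has squared entry at least $1/L$. Then $(e^{tN_{\mathcal I}})_{hh}\ge e^{t\lambda_0}/L$. By (P3) and $LA_0\le e^{3T}$,

$$
(\Phi_{[\mathcal I]}^p)_{hh}\ge e^{-3T}A_0^p\qquad\text{for all }p\ge0. \tag{8}
$$

Let $\mathcal J$ be the arc left after deleting $\mathcal I$ and its two neighbors. The principal submatrix $N_{\mathcal I}\oplus N_{\mathcal J}$ has at most one eigenvalue above $\lambda_2$, by interlacing. Hence $\lambda_{\max}(N_{\mathcal J})\le\lambda_2$.

Any site $o\in\mathcal J$ splits the rest of $\mathcal J$ into two possibly empty arcs $\mathcal J_1,\mathcal J_2$. Interlacing and (7) give

$$
\operatorname{tr}e^{TN_{\mathcal J_1}}+\operatorname{tr}e^{TN_{\mathcal J_2}}\ge Z-(L+2)e^{T\lambda_2}\ge\tfrac34Z .
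$$

Move $o$ along $\mathcal J$, starting with $\mathcal J_1$ empty. By interlacing again, each step increases the first trace by at most $e^{T\lambda_2}<Z/4$. Stop when that trace first reaches $Z/4$. Then both traces are at least $Z/4$, so both arcs have at least two sites. By (P3),

$$
\operatorname{tr}\Phi_{[\mathcal J_i]}\ge Z/4,\qquad i=1,2. \tag{9}
$$

*Step 2: Paths around the ring carry substantial weight.* Let $q=\lceil9T\rceil$. By (P3), the positive closed paths on $[0,qT]$ have weight at least $\operatorname{tr}\Phi_{[\mathcal I]}^q\ge A_0^q$. On the other hand,

$$
|\operatorname{tr}\Phi^q|\le m\rho^q\le e^{8T-q}A_0^q\le A_0^q/2 .
$$

The negative closed paths therefore have weight at least $1/2$. Each of them winds around the ring, so it visits both $h$ and $o$.

For such a path, move the part before its first visit to $h$ forward in time by $qT$. Extend the result to $[0,2qT]$ by waiting at $h$. This map is injective and only translates jump times. By periodicity, it does not reduce weights. Hence the paths from $h$ to $h$ on $[0,2qT]$ that visit $o$ have weight at least $1/2$.

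On $[0,2qT]$, let $R\ge1$ be the weight of the paths from $h$ to $h$ that avoid $o$. Pairing them with a path that waits at $o$, (P1) gives $R\le m^2\rho^{4q}\le e^{CT^2}$.

Let $X$ be the weight of the *excursions* on $[0,2qT]$. These are the paths that start at $h$, leave it exactly once, visit $o$, and end at $h$. By (P2),

$$
\tfrac12\le\sum_{j\ge1}R(XR)^j .
$$

Consequently, $X\ge1/(4R^2)\ge e^{-CT^2}$.

An excursion leaves $h$ through a neighbor $h'$ and returns through a neighbor $h''$. Fix a choice of $(h',h'')$ that carries weight at least $X/4$. Between these two jumps, the excursion stays in the arc $\mathcal U$ of all sites other than $h$.

To reach $o$, it must traverse one of $\mathcal J_1,\mathcal J_2$, determined by $h'$. Call that arc $\mathcal J_*$, and its endpoints $j_1,j_2$ in the order of traversal. Let $c'$ and $c''$ be the weights on $[0,2qT]$ of the paths with the single jump $h\to h'$ and $h''\to h$, respectively. Define

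$$
b_p=(\Phi_{[\mathcal J_*]}^p)_{j_2j_1},\qquad
Y=c'c''\,(\Phi_{[\mathcal U]}^{2q})_{j_1h'}\,(\Phi_{[\mathcal U]}^{2q})_{h''j_2}.
$$

Cutting each of these excursions into five pieces, (P2) gives

$$
Yb_{2q}\ge X/4\ge e^{-CT^2}. \tag{10}
$$

*Step 3: Assemble the pieces into two noncolliding paths.* Fix $p\ge0$. Start one particle at $h$ and a second at $h'$, and let them move as follows.

1. For $2q$ periods, the first waits while the second moves to $j_1$ inside $\mathcal U$.
2. For $p$ periods, the first follows a closed path inside $\mathcal I$ while the second moves to $j_2$ inside $\mathcal J_*$.
3. For $2q$ periods, the first waits while the second moves to $h''$ inside $\mathcal U$.
4. If $h''\ne h'$, the first jumps to $h'$ during the next $2q$ periods, and the second jumps to $h$ during the following $2q$. If $h''=h'$, both wait for $4q$ periods.

The particles never collide, and they end on the set $\{h,h'\}$.

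The last stage has weight at least $e^{-CT^2}c'c''$. This is clear when $h''\neq h'$. When $h''=h'$, its weight is at least $1$, and $c'c''\le m^2\rho^{8q}\le e^{CT^2}$ by (P1), applied to paths $h\to h'\to h$ paired with a path waiting at $o$.

Now (8) and (P1) give

$$
e^{-CT^2}\,Y\,A_0^p\,b_p\le m^2\rho^{2p+16q}.
$$

Put $y=A_0/\rho^2$. Combining this inequality with (10), we obtain

$$
b_p\,y^p\le e^{CT^2}b_{2q}\qquad\text{for all }p\ge0. \tag{11}
$$

*Step 4: Count the pauses.* Let $b(z)=\sum_pb_pz^p$. By (11), $b(y/2)\le2e^{CT^2}b_{2q}$. The factor $Q$ in (P4) is nondecreasing on $[0,y/2]$, so (9) gives

$$
b(y/2)\ge e^{yZ/16}\,b(y/4)\ge e^{yZ/16}(y/4)^{2q}\,b_{2q}.
$$

Here $b_{2q}>0$ by (10). Also $y\ge e^{-4T}$, so $(y/4)^{2q}\ge e^{-CT^2}$. Comparing the two bounds on $b(y/2)$ yields $yZ\le CT^2$. Thus

$$
\rho^2\ge\frac{A_0Z}{CT^2}\ge\frac{AZ}{e^2CT^2}.
$$

This proves (5) and the theorem. ∎

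### D. Proof of Theorem 2

Put $\kappa=28/75$. The quadratic form in Definition 2 is

$$
\sum_k(\eta_{k+1}-\eta_k)^2-\kappa(\eta_1-\eta_{-1})^2\ge(1-2\kappa)\sum_k(\eta_{k+1}-\eta_k)^2 .
$$

Since $2\kappa<1$, the state is internally stable. The four extra edges contribute nothing to $N_{-1,1}$, so Assumption 2 holds, with

$$
N=-\tfrac1{16}I-S+\kappa\big(e_1e_1^\top+e_{-1}e_{-1}^\top\big).
$$

Here $x^\top Sx=\sum_k(x_k\mp x_{k+1})^2$, with the plus sign only at $k=\lfloor m/2\rfloor$.

On the hyperplane $x_1+x_{-1}=0$, we have $x_1^2+x_{-1}^2=\frac12(x_1-x_{-1})^2\le x^\top Sx$. Hence $\lambda_2\le-1/16$.

On the infinite line without the twist, the vector with $x_0=24/25$ and $x_k=(3/4)^{|k|-1}$ for $k\ne0$ satisfies the eigenvalue equation with eigenvalue $1/48$. Truncate it to $|k|\le m/4$. The residual tends to zero, so $N$ has an eigenvalue tending to $1/48$. This eigenvalue must be $\lambda_1$.

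The eigenvalues of $S$ are $2-2\cos((2j+1)\pi/m)$, and $N\succeq-\frac1{16}I-S$. For each $\delta>0$ and all large $m$, a fixed positive fraction of the $\lambda_i$ therefore exceed $-1/16-\delta$. Together with $\lambda_2\le-1/16$, this gives

$$
\frac1T\log\sum_{i\ge2}e^{T\lambda_i}\to\frac1\tau-\frac1{16}\qquad\text{for }T=\tau\log n .
$$

Since $\|N\|$ is bounded, Theorem 1 gives $\sup_T|\Lambda(T)-F(T)|\to0$. The stated limit follows. It is negative for $\tau>24$ and positive for $\tau<24$. As $F$ is nonincreasing, for $\tau<24$ and large $n$ we have $\Lambda(T)>0$ for all $T\le\tau\log n$. Lemma 1(ii) completes the proof. ∎

### E. Proof of Theorem 3

Let $\vartheta_k=\phi_{k+1}-\phi_k$, with indices modulo $4$. Put $f_k=e_k-e_{k+1}$ for $k\le3$, $f_4=e_4+e_1$, and $\Delta=\operatorname{diag}(2.98,2.98,3.98,3.98)$. Then

$$
N(\phi)=-\Delta-\sum_{k=1}^4\cos\vartheta_k\,f_kf_k^\top .
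$$

At the equilibrium $\phi^*=(0,\pi,0,\pi)$, this is a twisted ring. Its diagonal is $(-\alpha,-\alpha,-\beta,-\beta)$, where $\alpha=0.98$ and $\beta=1.98$. With $w=z+1.48$, its characteristic polynomial is $(w^2-\frac54)(w^2-\frac{13}4)$. Thus $\lambda_1>0$, while

$$
\lambda_1+\lambda_2=\tfrac12(\sqrt{13}+\sqrt5)-2.96<0 .
$$

*Short periods fail.* Suppose that stabilizing vibrations exist along a sequence of periods $T\to0$. By Lemma 1(i), $\rho(\Phi)<1$ at $\phi^*$. For adjacent $k,\ell$, let $c_{k\ell}$ be the mean of $e^{\psi_\ell-\psi_k}$. Jensen's inequality gives $c_{k\ell}\ge1$.

Apply (P1) to $N+2I$, with $p=\lceil1/T\rceil$ and $T\le1$. Let one particle jump from $k$ to $\ell$ during $p$ periods and back during the next $p$, while another waits at a third site. This gives

$$
(pT)^2c_{k\ell}c_{\ell k}\le16e^{8pT}.
$$

Since $1\le pT\le2$, all the $c_{k\ell}$ are bounded, whatever the amplitudes.

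Return to the unshifted system (4). We now have $\int_0^T\|\tilde N\|\,dt=O(T)$, so $\Phi=I+T\bar N+O(T^2)$, where $\bar N$ is the mean of $\tilde N$. Along a subsequence, $\bar N$ converges. The eigenvalues of $(\Phi-I)/T$ have negative real parts, so the limit has its spectrum in the closed left half-plane. Its characteristic polynomial must then have nonnegative coefficients.

However, with $t_{k\ell}=c_{k\ell}c_{\ell k}\ge1$, the coefficient of $z$ is

$$
2\alpha\beta(\alpha+\beta)-2\beta t_{12}-2\alpha t_{34}-(\alpha+\beta)(t_{23}+t_{41})\le2(\alpha+\beta)(\alpha\beta-2)<0 .
$$

This is a contradiction.

*The other equilibria are transversally stable.* At an equilibrium of (2), all $\sin\vartheta_k$ are equal. Suppose three of the cosines are negative. Those three angles then share a value $\vartheta$, and the fourth is $-3\vartheta$. Hence $0=\sin\vartheta+\sin3\vartheta=4\sin\vartheta\cos^2\vartheta$, so $\vartheta=\pi$ and the equilibrium is a rotation of $\phi^*$.

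Every other equilibrium therefore satisfies $-N(\phi)\succeq\Delta-f_kf_k^\top-f_\ell f_\ell^\top$ for some $k\neq\ell$. After reordering, the absolute entries of the Gram matrix of $\Delta^{-1/2}f_k$ and $\Delta^{-1/2}f_\ell$ are bounded by those of

$$
\begin{bmatrix}0.68&0.34\\0.34&0.60\end{bmatrix}.
$$

This matrix has norm below $1$. Thus $N(\phi)\preceq-\delta I$ at all these equilibria, for a single $\delta>0$.

*A long period succeeds.* Use the burst designed for $\phi^*$ in Appendix C. By (6) and $\lambda_1+\lambda_2<0$, we have $\rho(ge^{TN(\phi^*)})<1$ for large $T$.

The four shears have size at most $16$. At another equilibrium, the construction in Lemma 2 produces the same shears with coefficients multiplied by $N_{k\ell}(\phi)/N_{k\ell}(\phi^*)\in[-1,1]$. The convergence in that lemma is uniform in $\phi$. The limiting transition matrix there has norm at most $17^4e^{-\delta T}$. Hence a single vibration of long period gives $\mu(u)<0$ at every equilibrium.

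System (2) is an analytic gradient flow on a torus. By Łojasiewicz's theorem, each of its solutions converges to a single equilibrium (see [15]). Exponential stability of a periodic linear system survives perturbations that tend to zero. The transition matrix of (3) therefore tends to zero along every solution on $\mathcal M$, from every initial time.

For each point of $\mathcal M$ and initial time in $[0,T]$, choose a duration after which this matrix has norm below $1/4$. The set $x=0$ is invariant, and the derivative of the flow is continuous in the initial data. So the nonlinear flow at least halves $\|x\|$ over that duration for all nearby initial states and times. By compactness, finitely many such neighborhoods cover $\mathcal M\times[0,T]$. Near $\mathcal M$, the norm $\|x\|$ is thus halved within a uniformly bounded time, and Grönwall's inequality bounds its growth in between. Iterating proves that $\mathcal M$ is exponentially stable. ∎
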